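# Asymptotic Normality of Local Fréchet Regression in Metric Spaces for Almost Every Distribution, with Applications to Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for local Fréchet regression (LFR) are known in general metric spaces. Limit distributions have so far required a linear, smooth or stratified structure. We show that such structure is unnecessary once a null set of distributions is discarded. For almost every conditional distribution of the response, the LFR estimator is asymptotically Gaussian at the rate $\sqrt{nh}$. Its rescaled distance to the target converges to the norm of a Gaussian vector, and its image under a Lipschitz feature map is asymptotically normal in the reproducing kernel Hilbert space (RKHS). The theorem covers a broad class of finite-dimensional metric spaces, including all compact subsets of normed spaces of finite dimension or of Riemannian manifolds. It also covers every compact Hadamard space and, under quadratic growth, every compact subset of a Hilbert space. As a consequence, bootstrap confidence balls in the original metric have asymptotically exact coverage whenever the limit is not zero.

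## 1. Introduction

Shapes, trees, networks and probability distributions are naturally treated as points of a metric space. Their centre is described by the Fréchet mean [Fréchet (1948)]. [Petersen and Müller (2019)] introduced local Fréchet regression to estimate how this mean varies with a covariate. They and [Chen and Müller (2022)] obtained convergence rates from an entropy condition and a growth condition.

Rates do not give calibrated confidence regions, and a metric space has no subtraction with which to state a central limit theorem. [Iida, Shiraishi and Ogata (2025)] approached this problem by embedding the responses in an RKHS. They proved asymptotic normality for inner products of the embedded smoother, and consistency for its pre-image. This left open the limit distribution of the estimators that take values in the metric space itself.

Existing limit theorems treat one geometry at a time. For sample Fréchet means they cover manifolds [Bhattacharya and Patrangenaru (2005), Hotz, Le and Wood (2024)], open books [Hotz et al. (2013)], tree spaces [Barden, Le and Owen (2018)] and smoothly stratified spaces [Mattingly, Miller and Tran (2023)]. Recent work on conditional means uses Riemannian structure [Miyazaki and Im (2026), Chouaf and Liu (2026)]. The limits need not be Gaussian, and even on spheres the rate can be slower than the usual one [Eltzner and Huckemann (2019)]. No general Gaussian limit theorem can therefore hold for *all* distributions.

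In this paper we prove that one holds for *almost all* distributions, in three large classes of spaces. We assume no charts, tangent cones or Hessians. Under quadratic growth, the Fréchet mean is a Lipschitz function of the distribution, so it is metrically differentiable almost everywhere. The derivative supplies a normed space in which the limit lives. The main difficulty is that sampling noise is much rougher than the perturbations for which this derivative is available. We resolve it by showing that the data can be binned at a fixed scale with little effect on the estimator at the scale $(nh)^{-1/2}$. To our knowledge, the result is also new for ordinary sample Fréchet means.

Several ingredients have predecessors. For subsets of Euclidean space, the conclusion follows from the delta method and the almost everywhere differentiability of metric projections [Asplund (1973)]. Generic regularity under linear perturbations is known for semialgebraic optimization [Drusvyatskiy, Ioffe and Lewis (2016)], and the resulting smooth structure yields asymptotic normality [Davis, Drusvyatskiy and Jiang (2024)]. Metric differentiability is due to [Kirchheim (1994)], and we pass to infinitely many directions as in [Aronszajn (1976), Duda (2007)]. In Hadamard spaces we use the replace-one argument of [Bousquet and Elisseeff (2002)]; see [Escande (2024)] for related concentration results for Fréchet means.

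The paper is organized as follows. Section 2 defines the estimator and the meaning of "almost every". Section 3 states the limit theorem and constructs confidence regions. Section 4 treats RKHS embeddings, Section 5 verifies the assumptions in concrete spaces, and Section 6 concludes. Proofs are in the Appendix. Weak convergence is denoted by $\leadsto$, and we write $P\varphi=\int\varphi\,dP$.

## 2. Local Fréchet Regression

Let $(\Omega,d)$ be a compact metric space. Put $\ell_\omega=d^2(\omega,\cdot)$ and $L=2\operatorname{diam}\Omega$, so that
$$\|\ell_\omega-\ell_{\omega'}\|_\infty\le L\,d(\omega,\omega').$$
A Fréchet mean of a distribution $P$ is a minimizer of $\omega\mapsto P\ell_\omega$. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R\times\Omega$, and fix $x\in\mathbb R$.

**Definition 1** (*Regression function and LFR estimator* [Petersen and Müller (2019)]). The regression function $m_\oplus(x)$ is the Fréchet mean of $Y$ given $X=x$. With $K_h=h^{-1}K(\cdot/h)$ and $\hat\mu_j=n^{-1}\sum_iK_h(X_i-x)(X_i-x)^j$, set
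$$a_i=\frac{K_h(X_i-x)\{\hat\mu_2-\hat\mu_1(X_i-x)\}}{n(\hat\mu_0\hat\mu_2-\hat\mu_1^2)}.$$
The LFR estimator $\hat l_\oplus(x)$ is any measurable minimizer of $\sum_ia_i\,d^2(\omega,Y_i)$.

**Definition 2** (*Bootstrap replicate*). Let $W_i$ be i.i.d. and independent of the data, with mean 1, variance 1 and values in a compact subset of $(0,\infty)$. For example, take $1/2$ with probability $4/5$ and $3$ otherwise. A bootstrap replicate $\hat l^*_\oplus(x)$ is a measurable minimizer of $\sum_ia_iW_i\,d^2(\omega,Y_i)$.

Fix an arbitrary Borel probability measure $\nu$ on $\Omega$. For $g\in C(\Omega)$, let
$$P_g=e^g\nu\Big/\int e^g\,d\nu.$$
We impose the following assumptions.

- **(N1)** $X$ has a density $f$ that is continuous and positive at $x$.
- **(N2)** $K$ is a bounded symmetric probability density with bounded support.
- **(N3)** $h\to0$, $nh\to\infty$ and $\sqrt{nh^5}\to\lambda\in[0,\infty)$.
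- **(N4)** For $x'$ near $x$, the law of $Y$ given $X=x'$ has a $\nu$-density $p_{x'}$. The map $x'\mapsto p_{x'}\in L^1(\nu)$ is twice continuously differentiable, and $p_x\nu=P_g$.

Conditions (N1)–(N3) are the usual ones for local linear smoothing, and they allow $h\asymp n^{-1/5}$. Condition (N4) requires differentiability only in the covariate. We write $\sigma^2=\int K^2/f(x)$.

**Definition 3** (*Almost every distribution*). A random series $g=g_0+\sum_i\zeta_i\tau_i$ is *admissible* if

- $g_0,\tau_i\in C(\Omega)$ and the $\tau_i$ have dense linear span;
- the $\zeta_i$ are independent and have Lebesgue densities;
- the series converges uniformly, almost surely.

A property holds for *almost every* $g$ if it holds with probability one for every admissible series.

Every Gaussian measure with full support on $C(\Omega)$ is the law of an admissible series. Since $\nu$ is arbitrary and the $\zeta_i$ may be as small as we please, a property of almost every $g$ holds after an arbitrarily small random tilt of the given distribution.

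## 3. Local Fréchet Regression on a Metric Space

We say that $g$ has *quadratic growth* if there are $m(g)\in\Omega$ and $c>0$ such that
$$P_g(\ell_\omega-\ell_{m(g)})\ge c\,d^2(\omega,m(g))\qquad\text{for all }\omega\in\Omega.\tag{G}$$
Let $N(\eta,B)$ denote the number of $\eta$-balls needed to cover $B$, and let $B_\delta(m)$ be the closed $\delta$-ball about $m$. We consider three classes of spaces.

- **(F)** At every point $m$ that is a Fréchet mean of some $P_g$, the following two conditions hold.
  - **(F1)** $\int_0^1\sup_{\delta>0}\sqrt{1+\log N(r\delta,B_\delta(m))}\,dr<\infty$.
  - **(F2)** There is no sequence $\omega_i\ne m$ such that $(\ell_{\omega_i}-\ell_m)/d(\omega_i,m)\to0$ weakly in $L^2(\nu)$.
- **(H)** $\Omega$ is a Hadamard space, that is, a complete CAT(0) space.
- **(E)** $\Omega$ is isometric to a subset of a Hilbert space.

Condition (F1) is a uniform version of the entropy condition of [Petersen and Müller (2019)], and it holds in every doubling space. Condition (F2) says that averaged distances to the data detect a displacement from $m$ to first order. It does not require any difference quotient to converge. Conditions (H) and (E) place no restriction on dimension.

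**Proposition 1.** *Under (F), almost every $g$ satisfies (G). Under (H), every $g$ does.*

The next result holds in every compact metric space.

**Proposition 2.** *Let $\mathcal G\subset C(\Omega)$ be a closed set on which (G) holds with a fixed $c$. Let $\Phi$ be a Lipschitz map from $\Omega$ into a separable Hilbert space $\mathcal H$. For almost every $g\in\mathcal G$ there are a continuous seminorm $\|\cdot\|_g$ on $C(\Omega)$ and a linear map $\dot\Phi:C(\Omega)\to\mathcal H$ with the following properties.*

1. *For every $u\in C(\Omega)$, $\operatorname{dist}(g+tu,\mathcal G)=o(t)$ as $t\downarrow0$.*
2. *Let $t_i\downarrow0$ and $g_i,g_i'\in\mathcal G$, with $(g_i-g)/t_i\to u$ and $(g_i'-g)/t_i\to u'$. Then*
$$\frac{d(m(g_i),m(g_i'))}{t_i}\to\|u-u'\|_g,\qquad \frac{\Phi(m(g_i))-\Phi(m(g))}{t_i}\to\dot\Phi u.$$

Let $V$ be the completion of $C(\Omega)$ modulo the null space of $\|\cdot\|_g$. This separable Banach space plays the role of a tangent space. Since $\|\dot\Phi u\|\le\operatorname{Lip}(\Phi)\|u\|_g$, the map $\dot\Phi$ extends to $V$.

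**Theorem 1.** *Assume (F), (H) or (E), and let $\Phi:\Omega\to\mathcal H$ be Lipschitz. The following holds for almost every $g$ under (F) or (H), and for almost every $g$ satisfying (G) under (E).*

*There is a centred Gaussian vector $Z\in V$ such that, in every model satisfying (N1)–(N4) with this $g$,*
$$\sqrt{nh}\,\Big(d(\hat l_\oplus(x),m_\oplus(x)),\ \Phi(\hat l_\oplus(x))-\Phi(m_\oplus(x))\Big)\leadsto\Big(\|\sigma Z+b\|_g,\ \dot\Phi(\sigma Z+b)\Big).\tag{3.1}$$
*The bias $b\in V$ is nonrandom and vanishes if $\lambda=0$. Moreover, with $Z^1,Z^2,\dots$ denoting independent copies of $Z$:*

1. *For finitely many estimators $\hat l^{\,r}$ computed from independent samples, $\sqrt{nh}\,d(\hat l^{\,r},\hat l^{\,r'})\leadsto\sigma\|Z^r-Z^{r'}\|_g$ jointly in $r,r'$.*
2. *For finitely many conditionally independent bootstrap replicates, $\sqrt{nh}\,d(\hat l_\oplus^{*r}(x),\hat l_\oplus(x))\leadsto\sigma\|Z^r\|_g$ jointly in $r$.*
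3. *Under (F), $V$ is finite-dimensional.*

Statement 1 expresses normality through distances alone: after rescaling, independent estimates look like a Gaussian sample in a normed space. The vector $Z$ may be zero, as happens when the mean sticks to a vertex of a tree. The same proof covers sample Fréchet means, with $n$ in place of $nh$, $\sigma=1$ and $b=0$.

Under (F) or (H), the theorem also applies along a regression curve. Suppose the conditional laws are $P_{g_x+w}$, where $x\mapsto g_x$ is measurable and $w$ is a single admissible series. The proof gives a Borel set of good $g$ that does not depend on $g_0$. By Fubini's theorem, for almost every $w$ the conclusion holds at Lebesgue-almost every $x$ where (N1)–(N4) hold.

Next, we construct a confidence region. Let $\hat r_\alpha$ be the $(1-\alpha)$-quantile of $d(\hat l^*_\oplus(x),\hat l_\oplus(x))$ given the data, and define
$$CI_\alpha=\{\omega\in\Omega:\ d(\omega,\hat l_\oplus(x))\le\hat r_\alpha\}.$$

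**Corollary 1.** *In Theorem 1, let $\lambda=0$ and $\alpha\in(0,1)$. If $Z$ is not almost surely zero, then*
$$P(m_\oplus(x)\in CI_\alpha)\to1-\alpha.$$
*Whether or not $Z$ is zero, adding $\kappa(nh)^{-1/2}$ to the radius, for any fixed $\kappa>0$, gives asymptotic coverage at least $1-\alpha$.*

Computing $CI_\alpha$ requires no knowledge of $V$ or its dimension.

The entropy and growth conditions that give the convergence rate do not suffice for Theorem 1. In particular, (F2) cannot simply be replaced by (G).

**Proposition 3.** *There are a compact doubling space and a measure $\nu$ such that, for every $g$ with $\operatorname{Lip}(g)\le1/20$, condition (G) holds but $\sqrt n\,d(\hat m_n,m(g))$ does not converge in law to the norm of a centred Gaussian vector. Here $\hat m_n$ is the sample Fréchet mean. Some admissible series is concentrated on these $g$.*

## 4. Local Fréchet Regression via RKHS embedding

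Let $k$ be a continuous positive definite kernel on $\Omega$ with injective feature map $\Phi_k$. There are two ways to use it.

First, one can embed the estimator. If $\Phi_k$ is Lipschitz, (3.1) is a central limit theorem for $\Phi_k(\hat l_\oplus(x))$ in the RKHS norm. It is centred at the image of the intrinsic regression function.

Second, one can embed the data. The estimator of [Iida, Shiraishi and Ogata (2025)] is
$$\hat l^k_\oplus(x)\in\arg\min_{\omega\in\Omega}\Big\|\sum_ia_i\Phi_k(Y_i)-\Phi_k(\omega)\Big\|^2.$$
Since $\sum_i a_i=1$, this is LFR for the metric $d_k(\omega,\omega')=\|\Phi_k(\omega)-\Phi_k(\omega')\|$. Its target $m^k_\oplus(x)$ is the conditional Fréchet mean for $d_k$.

That paper identifies the two targets by assuming $\mathrm E[\Phi_k(Y)\mid X=x]=\Phi_k(m_\oplus(x))$. If $k$ is constant on the diagonal, strict convexity of the Hilbert ball makes this possible only when $Y$ is conditionally constant. We therefore keep the targets distinct.

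The space $(\Omega,d_k)$ satisfies (E), so Theorem 1 gives the following result. Its last assertion uses Proposition 1 and Proposition 4 below.

**Corollary 2.** *Assume (N1)–(N4). For almost every $g$ satisfying (G) for $d_k$,*
$$\sqrt{nh}\,\{\Phi_k(\hat l^k_\oplus(x))-\Phi_k(m^k_\oplus(x))\}$$
*converges weakly to a Gaussian element of the RKHS, and Corollary 1 holds for $d_k$. If $k$ is the Gaussian kernel on a compact $\Omega\subset\mathbb R^q$ and $\nu$ has full support, almost every $g$ satisfies (G) for $d_k$.*

These confidence regions require only kernel evaluations.

## 5. Application to Data on Manifolds and Singular Spaces

**Proposition 4.** *Let $\nu$ have full support. Then (F) holds if $\Omega$ is*

1. *a compact subset of a finite-dimensional normed space or of a Riemannian manifold, with the ambient distance;*
2. *a compact finite-dimensional Alexandrov space with curvature bounded below; or*
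3. *a compact subset of $\mathbb R^q$ with the distance $d_k$ of a Gaussian kernel.*

Case 1 includes the ellipsoid and the torus with geodesic distance. No condition is placed on the distribution near the cut locus, and $\nu$ may be singular. It also includes correlation matrices, bounded sets of graph Laplacians and compact sets of low-rank matrices under any matrix norm, as well as fractal sets.

Case 2 includes convex polyhedral surfaces and quotients of closed manifolds by compact isometry groups, such as Kendall's shape spaces with their singularities.

Condition (H) covers closed balls in the Billera–Holmes–Vogtmann space of phylogenetic trees. It also covers the infinite-dimensional 2-Wasserstein space of distributions on a compact interval.

## 6. Conclusion

In the spaces considered here, non-Gaussian limits, slow rates and their consequences for the bootstrap are confined to a null set of distributions, subject to (G) in class (E). For all other distributions, one limit theorem and one confidence procedure apply.

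The results are pointwise in the distribution, and the approximation may be poor near the exceptional set. When $Z=0$, we show that the error is $o_P((nh)^{-1/2})$ but do not identify its exact order.

## Appendix: PROOFS

Fix an admissible series, and write $\theta\cdot\tau=\sum_{i\le q}\theta_i\tau_i$ for $\theta\in\mathbb R^q$. Call a Borel set $\mathcal N\subset C(\Omega)$ *$q$-null* if $\{\theta:g+\theta\cdot\tau\in\mathcal N\}$ is Lebesgue null for every $g$. Conditioning on $(\zeta_i)_{i>q}$ shows that a $q$-null set has probability zero.

### A.1 Proposition 1

In a Hadamard space, a nonzero finite positive measure $\mu$ with mean $m$ satisfies the variance inequality [Sturm (2003)]
$$\mu(\ell_\omega-\ell_m)\ge\mu(\Omega)\,d^2(\omega,m).\tag{A.1}$$
This proves the assertion under (H).

Assume (F). Suppose (F2) holds at $m$ and $(\psi_i)$ has dense span in $C(\Omega)$. Then, for some $j$,
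$$d(\omega,m)\le j\,\Big|\Big(\int(\ell_\omega-\ell_m)\psi_i\,d\nu\Big)_{i\le j}\Big|\qquad\text{for all }\omega.\tag{A.2}$$
Otherwise, choose $\omega_j$ violating (A.2) for each $j$. The quotients in (F2) are bounded by $L$, and their integrals against each $\psi_i$ tend to zero. They would then be weakly null.

Fix $g$ and $q$, and set
$$F_\theta(\omega)=\int\ell_\omega e^{g+\theta\cdot\tau}d\nu,\qquad \phi(\theta)=\min_\omega F_\theta(\omega).$$
The second derivatives of $F_\theta(\omega)$ in $\theta$ are locally bounded, uniformly in $\omega$. Thus $\phi$ is locally the sum of a concave and a quadratic function. By Alexandrov's theorem, it has a second-order expansion at almost every point.

Consider the set of $g$ for which there are $v\in\mathbb R^q$ and $C<\infty$ with
$$\phi(\theta)\ge\phi(0)+v\cdot\theta-C|\theta|^2\qquad(|\theta|\le1).\tag{A.3}$$
This is an $F_\sigma$ set, and its complement is $q$-null. Hence almost every $g$ satisfies (A.3) for every $q$.

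Take such a $g$ and a minimizer $m$ of $F_0$. Put $T(\omega)=(\int\ell_\omega\tau_ie^gd\nu)_{i\le q}$. Since $F_\theta(m)\ge\phi(\theta)$ with equality at $0$, we have $v=T(m)$. Since $F_\theta(\omega)\ge\phi(\theta)$, Taylor's formula gives
$$F_0(\omega)-F_0(m)\ge-\theta\cdot\{T(\omega)-T(m)\}-C'|\theta|^2\qquad(|\theta|\le1).$$
Choose $\theta=-\kappa\{T(\omega)-T(m)\}$ with $\kappa>0$ small and independent of $\omega$. The right side is then at least $\kappa|T(\omega)-T(m)|^2/2$. For large $q$, (A.2) with $\psi_i=\tau_ie^g$ yields (G). ∎

### A.2 Proposition 2

Let $g\in\mathcal G$, and let $\omega$ minimize $\mu\ell_\omega$ for a finite signed measure $\mu$. Then $c\,d^2(\omega,m(g))\le(P_g-\mu)(\ell_\omega-\ell_{m(g)})$, so
$$d(\omega,m(g))\le(L/c)\,\|P_g-\mu\|_{TV}.\tag{A.4}$$
Differentiating along the segment from $g$ to $g'$ gives $\|P_g-P_{g'}\|_{TV}\le2\|g-g'\|_\infty$. Thus $m$ is Lipschitz on $\mathcal G$.

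We use Theorem 2 of [Kirchheim (1994)]. If $F$ is a Lipschitz map from $\mathbb R^q$ to a normed space, then at almost every $\theta_0$ there is a seminorm $s$ such that
$$\|F(\theta_0+\theta)-F(\theta_0+\theta')\|=s(\theta-\theta')+o(|\theta|+|\theta'|).$$

On $A=\{\theta:g+\theta\cdot\tau\in\mathcal G\}$, the map $\theta\mapsto m(g+\theta\cdot\tau)$ is Lipschitz. Embed $\Omega$ isometrically in $\ell^\infty$ and extend this map to $\mathbb R^q$ coordinatewise. Extend its composition with $\Phi$ by Kirszbraun's theorem. The theorems of Lebesgue, Kirchheim and Rademacher (for Hilbert-valued maps) show that almost every point of $A$ has three properties:

- it is a density point of $A$;
- the first map has the metric expansion above, relative to $A$;
- the second map is differentiable relative to $A$.

Let $\mathcal N_q$ be the set of $g\in\mathcal G$ for which one of these fails at $\theta=0$. We check that it is Borel. The density condition is Borel by Fubini's theorem. At a density point, each differentiability condition is equivalent to the following: for every rational $\eta>0$, some member of a fixed countable dense family of seminorms, or of linear maps, approximates with relative error at most $\eta$ on some closed ball of rational radius. For given choices, the set of $g$ where this fails is the projection of an $F_\sigma$ set along a compact factor, and so is $F_\sigma$. Hence $\mathcal N_q$ is Borel, and it is $q$-null.

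Let $g\in\mathcal G\setminus\bigcup_q\mathcal N_q$. For $u,u'$ in the span of $\tau_1,\dots,\tau_q$, the density property gives statement 1, with approximating points in the same affine subspace. The two expansions give statement 2 along these points. The Lipschitz property then gives it along all the permitted sequences.

The limits determine the seminorms and derivatives. They are therefore consistent as $q$ varies, and bounded by a constant times $\|\cdot\|_\infty$. Extend them by continuity. Both statements pass to all of $C(\Omega)$ by density and the Lipschitz property. ∎

### A.3 Theorem 1

**Step 0: choice of $g$.** Let $\mathcal G_j$ be the set of $g$ satisfying (G) with $c=1/j$. Under (F), we also require that $m(g)$ satisfy (A.2) with this $j$ and $\psi_i=\tau_i$. These sets are closed because $\Omega$ is compact. By Proposition 1, their union contains almost every $g$ under consideration.

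Apply Proposition 2 to each $\mathcal G_j$ and to the Lipschitz map $(\Phi,\Lambda)$, where $\Lambda(\omega)=\ell_\omega\in L^2(\nu)$. Fix $j$ and $g\in\mathcal G_j$ for which its conclusions hold. Write $P=P_g$ and $m=m(g)$. For $g'\in\mathcal G_j$, (A.4) gives
$$P(\ell_{m(g')}-\ell_m)\le(P-P_{g'})(\ell_{m(g')}-\ell_m)\le C\|g'-g\|_\infty^2.\tag{A.5}$$

**Step 1: the weighted empirical measure.** Put $t=(nh)^{-1/2}$ and $\mathbf X=(X_1,\dots,X_n)$. Since $h^{-r}\hat\mu_r\to f(x)\int u^rK$ in probability,
$$a_i=(1+o_P(1))\,t^2K((X_i-x)/h)/f(x)$$
uniformly in $i$. We work on the event that all $a_i\ge0$, which depends only on $\mathbf X$ and has probability tending to one. We have
$$\sum a_i=1,\qquad\sum a_i(X_i-x)=0,\qquad\max a_i=O_P(t^2),\qquad t^{-2}\sum a_i^2=\sigma^2+o_P(1).$$
Taylor's formula and (N4) give, in $L^1(\nu)$ and in probability,
$$\beta_n:=t^{-1}\Big(\sum a_ip_{X_i}-p_x\Big)\to\beta:=\frac\lambda2\Big(\int u^2K\Big)\partial_x^2p_x.$$

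We treat the estimator and its bootstrap replicates together. Let $\hat P=\sum a_iW_i\delta_{Y_i}$, with $W_i\equiv1$ for the estimator. Let $\hat m$ be the corresponding minimizer of $\hat P\ell_\omega$, and define
$$\xi_n(\varphi)=t^{-1}(\hat P-P)\varphi=t^{-1}\sum a_i\Big\{W_i\varphi(Y_i)-\int\varphi p_{X_i}d\nu\Big\}+\int\varphi\beta_n\,d\nu.\tag{A.6}$$
Given $\mathbf X$, the terms of the sum are independent, centred and bounded by $Ca_i\|\varphi\|_\infty/t$. This has three consequences.

**(a)** On finite sets of bounded measurable functions, Lindeberg's theorem gives
$$\xi_n\leadsto\xi=\sigma\mathbb G+\int(\cdot)\beta\,d\nu$$
for the estimator, where $\mathbb G$ is a $P$-Brownian bridge. Jointly, the limits for the bootstrap replicates are $\xi+\sigma(\mathbb G^r+\gamma^rP)$. Here the $\mathbb G^r$ are independent bridges and the $\gamma^r$ are independent standard normal variables.

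**(b)** If nonrandom, uniformly bounded functions $\varphi_n$ tend to zero in $L^2(\nu)$, then $\xi_n(\varphi_n)=o_P(1)$. This follows from the conditional mean and variance in (A.6).

**(c)** Assume (F1), and let $J(\eta)$ be its integral taken over $(0,\eta)$. If $\omega\mapsto\varphi_\omega$ is Lipschitz for the supremum norm, then for $\delta>0$ and $0<\eta\le1$,
$$\mathrm E\Big[\sup_{\omega,\omega'\in B_\delta(m),\ d(\omega,\omega')\le\eta\delta}|\xi_n(\varphi_\omega-\varphi_{\omega'})|\ \Big|\ \mathbf X\Big]\le C_n\,\delta J(\eta).\tag{A.7}$$
Here $C_n=O_P(1)$ does not depend on $\delta$ or $\eta$. Indeed, Hoeffding's inequality makes the sum in (A.6) sub-Gaussian for a multiple of $d$, so Dudley's bound applies [van der Vaart and Wellner (1996), Corollary 2.2.8]. The last term in (A.6) contributes at most $C\eta\delta\|\beta_n\|_1$.

**Step 2: binning.** For $\varepsilon>0$, choose finitely many continuous functions $\chi_l\ge0$, each with support of diameter at most $\varepsilon$, such that $P\chi_l>0$ and $\sum_l\chi_l=1$ on $\operatorname{supp}\nu$. Set
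$$Q\varphi=\sum_l\frac{P(\chi_l\varphi)}{P\chi_l}\chi_l,\qquad u_n=\sum_l\frac{\xi_n(\chi_l)}{P\chi_l}\chi_l.$$
For $y\in\operatorname{supp}\nu$, the value $Q\varphi(y)$ is an average of $\varphi$ over points within $\varepsilon$ of $y$. Also, $PQ\varphi=P\varphi$, and $Q$ is a contraction of both $L^\infty(P)$ and $L^2(P)$. By density of the continuous functions, $Q\varphi\to\varphi$ in $L^2(P)$ as $\varepsilon\to0$.

The measure $\hat PQ:\varphi\mapsto\hat P(Q\varphi)$ equals $(1+tu_n)P$. Its mass is $S=\sum a_iW_i=1+o_P(1)$.

The sequence $u_n$ is tight in a fixed finite-dimensional space. Statement 1 of Proposition 2 is uniform on compact sets, because $u\mapsto\operatorname{dist}(g+tu,\mathcal G_j)/t$ is 1-Lipschitz. We can thus choose $g_n$ measurably from a countable dense subset of $\mathcal G_j$ so that
$$\|g_n-g-tu_n\|_\infty=o_P(t),\qquad\text{and hence}\qquad\|SP_{g_n}-\hat PQ\|_{TV}=o_P(t).\tag{A.8}$$
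Put $\tilde m=m(g_n)$ and $D=d(\hat m,\tilde m)$. The key claim is
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Pr(D>\eta t)=0\qquad\text{for every }\eta>0.\tag{A.9}$$

Let $\Delta=\ell_{\hat m}-\ell_{\tilde m}$. We have $\hat P\Delta\le0$ and $P(Q-I)\Delta=0$. Quadratic growth at $g_n$ and (A.8) therefore give
$$SD^2/j\le\hat PQ\Delta+o_P(t)D\le t\,\xi_n((Q-I)\Delta)+o_P(t)D.\tag{A.10}$$

**Step 3: proof of (A.9) under (E).** Let $\iota$ be the isometric embedding and put $\rho=(Q-I)\iota$. On $\operatorname{supp}\nu$ we have $\|\rho\|\le\varepsilon$ and
$$(Q-I)\Delta=-2\langle\iota(\hat m)-\iota(\tilde m),\rho\rangle.$$
By (A.6),
$$\mathrm E[\|\xi_n(\rho)\|^2\mid\mathbf X]\le C\varepsilon^2\Big(t^{-2}\sum a_i^2+\|\beta_n\|_1^2\Big).$$
By (A.10), $SD/j\le2t\|\xi_n(\rho)\|+o_P(t)$. This proves (A.9).

**Step 4: proof of (A.9) under (H).** Let $\bar m$ be the Fréchet mean of $\hat PQ$. By (A.4) and (A.8), $d(\bar m,\tilde m)=o_P(t)$. It therefore suffices to bound $\bar D=d(\hat m,\bar m)$.

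Reshetnyak's quadruple inequality [Sturm (2003)] states that $\ell_\omega-\ell_{\omega'}$ is Lipschitz with constant $2d(\omega,\omega')$. Hence, on $\operatorname{supp}\nu$,
$$|(Q-I)(\ell_\omega-\ell_{\omega'})|\le2\varepsilon\,d(\omega,\omega').\tag{A.11}$$
Let $\rho=(Q-I)(\ell_{\hat m}-\ell_{\bar m})$, and let $w_0>0$ be a lower bound for the $W_i$. By (A.1),
$$w_0\bar D^2\le\hat PQ(\ell_{\hat m}-\ell_{\bar m})\le\hat P\rho.$$

Replace $(W_i,Y_i)$ by a conditionally independent copy given $\mathbf X$, and let $\rho^{(i)}$ be the resulting function. Both $\hat P$ and $\hat PQ$ change by at most $Ca_i$ in total variation. By (A.1) and the argument for (A.4), both means move by at most $Ca_i$. Thus (A.11) gives $|\rho-\rho^{(i)}|\le C\varepsilon a_i$.

Given $\mathbf X$, the function $\rho^{(i)}$ is independent of $(W_i,Y_i)$ and has the same law as $\rho$. Since $P\rho=0$,
$$
\begin{aligned}
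w_0\,\mathrm E[\bar D^2\mid\mathbf X]
&\le C\varepsilon\sum a_i^2+\mathrm E\Big[\int\rho\sum a_ip_{X_i}\,d\nu\ \Big|\ \mathbf X\Big]\\
&\le C\varepsilon\sum a_i^2+2\varepsilon t\|\beta_n\|_1\,\mathrm E[\bar D\mid\mathbf X].
\end{aligned}
$$
It follows that $\mathrm E[\bar D^2\mid\mathbf X]\le C(\varepsilon\sum a_i^2+\varepsilon^2t^2\|\beta_n\|_1^2)$, which proves (A.9).

**Step 5: proof of (A.9) under (F).** Define
$$\mathcal L_t(R)=\{\omega:P(\ell_\omega-\ell_m)\le Rt^2\}\subset B_{t\sqrt{jR}}(m),\qquad s_\omega=(\ell_\omega-\ell_m)/t.$$
We first show that on these sublevel sets the loss is asymptotically linear.

**Lemma.** *For each $R$ there is a bounded set $\mathcal U_R$ in a finite-dimensional subspace of $C(\Omega)$ such that*
$$\sup_{\omega\in\mathcal L_t(R)}\ \inf_{u\in\mathcal U_R}\|s_\omega-\dot\Lambda u\|_{L^2(\nu)}\to0\qquad(t\downarrow0).$$

*Proof.* Put $T(\omega)=(\int\ell_\omega\tau_l\,d\nu)_{l\le j}$ and $\psi_l=\tau_le^{-g}\int e^gd\nu$. Then $T_l(\omega)=P(\ell_\omega\psi_l)$. By the definition of $\mathcal G_j$,
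$$d(\omega,m(g'))\le j\,|T(\omega)-T(m(g'))|\qquad(g'\in\mathcal G_j,\ \omega\in\Omega).\tag{A.12}$$
Define the linear map $A:\mathbb R^j\to\mathbb R^j$ by $A\theta=(\int\tau_l\,\dot\Lambda(\theta\cdot\psi)\,d\nu)_{l\le j}$.

Let $t_i\downarrow0$. For each $\theta$, Proposition 2 provides $g_i=g+t_i\theta\cdot\psi+o(t_i)$ in $\mathcal G_j$. The points $m_i^\theta=m(g_i)$ satisfy $\{T(m_i^\theta)-T(m)\}/t_i\to A\theta$.

Now take any $\omega_i\in\mathcal L_{t_i}(R)$. Along a subsequence, $\{T(\omega_i)-T(m)\}/t_i\to v$ with $|v|\le C\sqrt R$. For $\theta\in\ker A$, the minimizing properties of $m_i^\theta$ and $m$ give
$$
\begin{aligned}
0&\le P\big[e^{g_i-g}(\ell_{\omega_i}-\ell_{m_i^\theta})\big]\\
&=P(\ell_{\omega_i}-\ell_{m_i^\theta})+t_i\,\theta\cdot\{T(\omega_i)-T(m_i^\theta)\}+o(t_i^2)\\
&\le t_i^2\{R+\theta\cdot v+o(1)\}.
\end{aligned}
$$
Since $\theta$ can be scaled by any real number, $v\perp\ker A$.

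By (A.5), this argument applies to $\omega_i=m_i^{\theta'}$ for any $\theta'$, with a suitable $R$. Thus $\operatorname{ran}A\subset(\ker A)^\perp$, and the two spaces coincide because their dimensions agree.

Consequently, the original limit is $v=A\theta'$ for some $|\theta'|\le C'\sqrt R$. By (A.12), $d(\omega_i,m_i^{\theta'})=o(t_i)$. Hence $(\ell_{\omega_i}-\ell_m)/t_i\to\dot\Lambda(\theta'\cdot\psi)$ in $L^2(\nu)$. Since the sequence was arbitrary, the lemma holds with $\mathcal U_R=\{\theta\cdot\psi:|\theta|\le C'\sqrt R\}$. ∎

Next we localize $\hat m$ and $\tilde m$. Minimality gives $P(\ell_{\hat m}-\ell_m)\le-t\,\xi_n(\ell_{\hat m}-\ell_m)$. By (A.7) and Markov's inequality,
$$\Pr\big(\hat m\in\mathcal L_t(4^{r+1})\setminus\mathcal L_t(4^r)\mid\mathbf X\big)\le CC_n2^{-r}.$$
Summing over $r$ shows that $P(\ell_{\hat m}-\ell_m)=O_P(t^2)$.

The same bound holds for $\tilde m$, with asymptotic constants independent of $\varepsilon$. Indeed, (A.8), minimality of $\tilde m$ and $d(\tilde m,m)=O_P(t)$ give
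$$P(\ell_{\tilde m}-\ell_m)\le-t\,\xi_n\big(Q(\ell_{\tilde m}-\ell_m)\big)+o_P(t^2).$$
The map $\omega\mapsto Q\ell_\omega$ is $L$-Lipschitz on $\operatorname{supp}\nu$ for every $\varepsilon$, so (A.7) applies with the same $C_n$. Thus $R$ can be chosen independently of $\varepsilon$ so that $\hat m,\tilde m\in\mathcal L_t(R)$ with limiting probability as close to one as desired.

Fix this $R$. By (F1), for each $\eta>0$ the set $\mathcal L_t(R)$ has an $\eta t$-net whose size is bounded in $n$. By (A.7), replacing $\omega$ by a nearest net point changes $\xi_n((Q-I)s_\omega)$ negligibly, uniformly in $\omega$, as $n\to\infty$ and then $\eta\to0$.

At the net points we apply the Lemma and (b). The functions $\dot\Lambda u$, $u\in\mathcal U_R$, are uniformly bounded because they are limits of uniformly bounded functions. We obtain
$$\sup_{\omega\in\mathcal L_t(R)}|\xi_n((Q-I)s_\omega)|\le\sup_{u\in\mathcal U_R}|\xi_n((Q-I)\dot\Lambda u)|+o_P(1).$$
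By linearity and (a), the supremum on the right converges in law. Its limit tends to zero in probability as $\varepsilon\to0$, since $(Q-I)\dot\Lambda u\to0$ boundedly and in $L^2(P)$ for each $u$ in a finite basis. Since $\Delta=t(s_{\hat m}-s_{\tilde m})$, (A.10) now proves (A.9).

**Step 6: passage to the limit.** Take $\varepsilon_q\downarrow0$, and write $u_{n,q}$ and $\tilde m_q$ for the corresponding objects. Statement 2 of Proposition 2 holds along all convergent sequences, so it is uniform on compact sets. By (A.8) and tightness,
$$
\begin{aligned}
t^{-1}d(\tilde m_q,\tilde m_{q'})&=\|u_{n,q}-u_{n,q'}\|_g+o_P(1),\\
t^{-1}d(\tilde m_q,m)&=\|u_{n,q}\|_g+o_P(1),\\
t^{-1}\{\Phi(\tilde m_q)-\Phi(m)\}&=\dot\Phi u_{n,q}+o_P(1).
\end{aligned}\tag{A.13}
$$
The first relation also holds between different samples or bootstrap replicates.

By (a), $u_{n,q}\leadsto\sigma Z_q+b_q$ jointly in $q$, where
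$$Z_q=\sum_l\frac{\mathbb G(\chi_l)}{P\chi_l}\chi_l,\qquad b_q=\sum_l\frac{\int\chi_l\beta\,d\nu}{P\chi_l}\chi_l.$$
A function that is constant on $\operatorname{supp}\nu$ does not change $P_g$, so it is zero in $V$. The limit in $V$ for a bootstrap replicate is therefore $\sigma Z_q+b_q+\sigma Z_q^r$, where $(Z^r_q)_q$ is an independent copy of $(Z_q)_q$.

By (A.9), (A.13) and the triangle inequality through $\hat m$, both limiting sequences are Cauchy in probability in $V$. Their difference $(\sigma Z^r_q)_q$ is then Cauchy as well. Hence so are $(Z_q)$ and $(b_q)$. Let $Z$ and $b$ be the limits. As a limit of centred Gaussian vectors, $Z$ is centred Gaussian. It depends only on $g$, and $b=0$ when $\lambda=0$.

Letting first $n\to\infty$ and then $q\to\infty$ in (A.9) and (A.13) gives (3.1) and statements 1 and 2 [Billingsley (1999), Theorem 3.2].

Finally, under (F), (A.12) gives $\|u\|_g\le j\,|(\int\tau_l\dot\Lambda u\,d\nu)_{l\le j}|$. Thus $\dim V\le j$. ∎

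### A.4 Corollary 1

Suppose $Z$ is not almost surely zero. The norm of a nonzero centred Gaussian vector in a separable Banach space has a continuous distribution [Bogachev (1998), Section 4.4]. Let $H$ be the distribution function of $\sigma\|Z\|_g$. Let $H_n$ be that of $t^{-1}d(\hat l^*_\oplus(x),\hat l_\oplus(x))$ given the data.

Statement 2 of Theorem 1, applied to two replicates, gives $\mathrm EH_n(r)\to H(r)$ and $\mathrm EH_n(r)^2\to H(r)^2$. Hence $H_n\to H$ in probability, and the convergence is uniform because $H$ is continuous. By (3.1), $H(t^{-1}d(\hat l_\oplus(x),m_\oplus(x)))$ converges to the uniform law on $[0,1]$. The coverage therefore tends to $1-\alpha$, and enlarging the radius cannot reduce it.

If $Z=0$, then $d(\hat l_\oplus(x),m_\oplus(x))=o_P(t)$, so the enlarged ball has coverage tending to one. ∎

### A.5 Proposition 3

Put $\delta_k=4^{-k}$ for $k\ge1$ and $\delta_\infty=0$. Let $\mathcal Y=\{1,2,3,4\}\times\{-1,1\}^{\mathbb N}$, with coordinates $y_0,y_1,\dots$ and uniform measure $\nu$. Set $\Omega=\mathcal Y\cup\{\omega_k:1\le k\le\infty\}$. For distinct points, define

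- $d(y,y')=3/2$ if $y_0\ne y_0'$, and otherwise $d(y,y')=2\delta_k$, where $k$ is the first index at which they differ;
- $d(\omega_k,\omega_l)=\delta_k+\delta_l$;
- $d(\omega_k,y)=1+\delta_ky_k$, with $d(\omega_\infty,y)=1$.

The triangle inequalities follow from $d(\omega_k,y)\ge3/4$ and from $d(y,y')\ge2\delta_k$ whenever $y_k\ne y'_k$. The space is compact and doubling.

Let $\operatorname{Lip}(g)\le1/20$. Flipping $y_k$ preserves $\nu$ and moves $y$ by $2\delta_k$, so $|P_gy_k|\le\delta_k/20$. Thus
$$P_g(\ell_{\omega_k}-\ell_{\omega_\infty})=\delta_k^2+2\delta_kP_gy_k\ge0.9\,\delta_k^2.$$
For $y\in\mathcal Y$, we have $P_g\ell_y\ge\frac94\cdot\frac34e^{-3/40}>3/2$, whereas $P_g\ell_{\omega_\infty}=1$. Hence (G) holds with $m(g)=\omega_\infty$.

Take $n=16^i$, and let $\bar Y_k$ be the sample average of the $k$th coordinate. Relative to $\omega_\infty$, the empirical criterion at $\omega_k$ is $\delta_k^2+2\delta_k\bar Y_k$. By Lindeberg's theorem, its value at $\omega_i$ is at most $-1/n$ with probability bounded away from zero.

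For $k>i+r$, the criterion is at least $-2\sum_{l>i+r}\delta_l|\bar Y_l|$, and this sum has expectation $O(4^{-r}/n)$. For a large fixed $r$, it follows that $\sqrt n\,d(\hat m_n,\omega_\infty)\ge4^{-r}$ with probability bounded away from zero.

This statistic takes its values in the closed countable set $\{0\}\cup4^{\mathbb Z}$. Any limit law is therefore neither the point mass at zero nor continuous. It cannot be the law of the norm of a centred Gaussian vector.

Finally, choose Lipschitz functions $\tau_i$ with dense span. Take $g_0=0$ and let the $\zeta_i$ be uniform on intervals so small that $\sum|\zeta_i|\{\|\tau_i\|_\infty+\operatorname{Lip}(\tau_i)\}\le1/20$. ∎

### A.6 Proposition 4

All three kinds of space are doubling. In case 2 this follows from the Bishop–Gromov inequality, and in case 3 from the equivalence of $d_k$ with the Euclidean distance on bounded sets. So (F1) holds.

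For (F2), let $\omega_i\ne m$, $t_i=d(\omega_i,m)$ and $s_i=(\ell_{\omega_i}-\ell_m)/t_i$. We may pass to subsequences. If $\omega_i\to\omega\ne m$, then $s_i$ converges uniformly to a continuous function that is positive at $m$, so it is not weakly null.

Suppose $t_i\to0$. Since $|s_i|\le L$ and $\nu$ has full support, Fatou's lemma reduces the proof to finding a nonempty open set on which $\limsup_i s_i<0$.

*Case 1.* Write $\omega_i=\gamma_i(t_i)$, where the $\gamma_i$ are unit-speed rays or geodesics from $m$ with convergent initial velocities. Fix $i_0$ large and put $r=t_{i_0}$, so that $d(\gamma_i(r),\omega_{i_0})\le r/8$ for all large $i$. For $y$ within $r/8$ of $\omega_{i_0}$, the function $d^2(\gamma_i(\cdot),y)$ is convex on $[0,r]$. In the Riemannian case this uses that $r$ is small. Hence
$$s_i(y)\le\frac{d^2(\gamma_i(r),y)-d^2(m,y)}r\le\frac{(r/4)^2-(7r/8)^2}{r}<0.$$

*Case 2.* We use the standard facts in [Burago, Burago and Ivanov (2001), Chapters 4 and 10]. The space of directions at $m$ is compact. We may therefore choose shortest paths $[m,\omega_i]$ whose angles with $[m,\omega_{i_0}]$ are at most $\pi/6$.

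Let $y_0$ be the midpoint of $[m,\omega_{i_0}]$. Shortest paths do not branch, so $[m,y_0]$ is unique, and shortest paths $[m,y]$ converge to it as $y\to y_0$. Their directions also converge. Indeed, if $v$ is a limiting direction, lower semicontinuity of angles gives $\angle([m,y_0],\gamma)\le\angle(v,\gamma)$ for every shortest path $\gamma$ from $m$. Let the direction of $\gamma$ tend to $v$.

For $y$ near $y_0$, the angle between $[m,y]$ and $[m,\omega_i]$ is thus at most $\pi/3$. Hinge comparison gives $d(\omega_i,y)\le d(m,y)-t_i/2+O(t_i^2)$. Hence $\limsup_i s_i(y)\le-d(m,y)<0$.

*Case 3.* The Gaussian feature map is continuously differentiable with injective differential. Along a subsequence, the unit vectors $e_i=\{\Phi_k(\omega_i)-\Phi_k(m)\}/t_i$ therefore converge in norm to some $e$. Then
$$s_i(y)\to-2\langle e,\Phi_k(y)-\Phi_k(m)\rangle.$$
This limit is continuous in $y$, and it is negative at $y=\omega_{i_0}$ for large $i_0$. ∎
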